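# The Consistency Threshold for Penalized Lossy Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

From a countable family of codebook distributions $\{Q_\theta\}$ with description lengths $F(\theta)$, the penalized lossy maximum likelihood estimator selects a minimizer of

$$-\log Q_\theta(B(X_1^n,D))+F(\theta),$$

where $B(X_1^n,D)$ is the set of reproductions within distortion $D$ of the data. In the lossless case, Barron's theorem says that Kraft's inequality makes the selection eventually correct with probability one. We find what replaces this theorem for memoryless sources, answering a question of Harrison (2003). Kraft's inequality gives consistency in probability, but not almost surely. For memoryless codebooks the critical series is $\sum_\theta e^{-F(\theta)/\kappa}$, where $\kappa$ is a constant that we compute for finite alphabets and for Gaussian sources. For codebooks with memory no fixed penalty suffices, and a factor of order $\log n$ is necessary and sufficient.

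## 1 Introduction

Let $\{P_\theta\}_{\theta\in\Theta}$ be a countable list of models for a source $(X_n)_{n\ge1}$, with description lengths satisfying

$$\sum_{\theta\in\Theta}e^{-F(\theta)}<\infty. \tag{1.1}$$

Up to an additive constant in $F$, this is Kraft's inequality. The minimum description length (MDL) principle selects a minimizer of $-\log P_\theta(X_1^n)+F(\theta)$. Barron (1985) [1] proved, in great generality, that if the source is on the list, then almost surely it is selected for all large $n$. See also [2, 10].

In lossy compression, codes correspond to distributions $Q$ on the reproduction sequences, and the code length is $-\log Q(B(X_1^n,D))$ [12]. The lossy MDL principle therefore minimizes

$$-\log Q_\theta(B(X_1^n,D))+F(\theta). \tag{1.2}$$

Harrison (2003) [8] calls the minimizers *penalized lossy MLEs*. He proves their consistency under a compactness condition and asks in Example 4.3.6 whether Barron's theorem holds for them. He suggests that a special reproduction distribution $Q^*$ should replace the source as the required member of the list.

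We answer this question for memoryless sources on general alphabets, with $Q^*$ a distribution that achieves the rate distortion function. Under the regularity conditions of Section 2, the answer has three parts.

1. Condition (1.1) gives consistency in probability, even when the $Q_\theta$ have arbitrary memory (Theorem 4.3).

2. For memoryless $Q_\theta$, almost sure consistency is governed by the condition
$$\sum_{\theta\in\Theta}e^{-F(\theta)/\kappa}<\infty, \tag{1.3}$$
where $\kappa\ge1$ depends on the source and the distortion (Theorem 4.1). The constant is always sharp. For finite alphabets and Gaussian sources, (1.3) is exactly necessary and sufficient for consistency over all families containing $Q^*$. Every biased coin with Hamming distortion has $\kappa>1$. A Gaussian source of variance $V$ with squared error has $\kappa=V^2/(V^2-D^2)$.

3. For $Q_\theta$ with memory, no choice of $F$ guarantees almost sure consistency, even for a fair coin. A growing penalty $a_nF(\theta)$ guarantees it if and only if $a_n$ is at least of order $\log n$ (Theorem 4.4).

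The source of $\kappa$ is the hard distortion constraint. The probability of a ball is determined by an exponential tilt whose parameter depends on the data, and the fluctuations of this parameter enter the likelihood ratio. Our main tool, Proposition 3.1, captures this effect with a random walk, up to a bounded error and uniformly over the competing distribution.

The closest earlier work is as follows. Harrison and Kontoyiannis (2008) [9] treat penalized estimators under compactness assumptions. Madiman, Harrison and Kontoyiannis (2004) [15] and Madiman and Kontoyiannis (2004) [16] show that penalties growing with $n$ identify the optimal model class in regular parametric families. For lossless prediction, Li, Mao, Teng and Yang (2026) [13] find that the critical multiple of the penalty is one. Modified penalties are known to be needed for misspecified classification [7, 20]. Here the obstruction appears although the family contains an optimal code for the true source.

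## 2 Penalized lossy MLEs

Let $S$ and $T$ be standard measurable spaces and let $\rho:S\times T\to[0,\infty)$ be measurable. The variables $X,X_1,X_2,\ldots$ are independent with distribution $P$ on $S$. Logarithms are natural. Put

$$B_n:=B(X_1^n,D):=\Big\{y_1^n:\sum_{i=1}^n\rho(X_i,y_i)\le nD\Big\}.$$

A distribution $Q$ on $T$ is identified with the memoryless process it generates. The rate distortion function is $R(D)=\inf_QR(P,Q,D)$, where [4, 8]

$$R(P,Q,D):=\sup_{\lambda\le0}\big[\lambda D-E\log E_Qe^{\lambda\rho(X,Y)}\big].$$

We assume that $0<R(D)<\infty$ and that $R$ has a supporting line of slope $-\beta<0$ at $D$.

Define $Z_Q(x):=E_Qe^{-\beta\rho(x,Y)}$. Let $m_Q(x)$ and $w_Q(x)$ be the mean and variance of $\rho(x,\cdot)$ under $e^{-\beta\rho(x,y)}Q(dy)/Z_Q(x)$. Fix an optimal distribution $Q^*$, write $Z,m,w$ for the corresponding functions, and put $k(x,y):=e^{-\beta\rho(x,y)}/Z(x)$. Our standing assumptions are

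$$Ek(X,y)\le1\ \text{ for all }y\in T,\qquad Em(X)=D, \tag{2.1}$$

$$EZ(X)^{-\eta}<\infty\ \text{ for some }\eta>0. \tag{2.2}$$

Condition (2.1) is the usual Kuhn–Tucker characterization of $Q^*$ [3]. We often omit the argument $X$ in expectations. Define

$$s(x):=m(x)-D,\qquad v:=Es^2,\qquad \sigma^2:=Ew.$$

We have $R(D)=-\beta D-E\log Z$. It follows that $\sigma^2>0$, since otherwise $Z=e^{-\beta m}$ and $R(D)=0$.

The distance from $Q$ to $Q^*$ is measured by

$$r_Q:=\frac{Z_Q}{Z},\qquad h_Q:=1-E\sqrt{r_Q},\qquad u_Q:=\frac{E[m_Q-m;\ r_Q\ge1/2]}{\sigma^2},\qquad \delta_Q:=h_Q+u_Q^2.$$

Also let $\omega_Q:=E\min\{1,|m_Q-m|+|w_Q-w|\}$. Two further conditions are used only where stated. The first is a quantitative form of uniqueness of $Q^*$:

$$\sup\{\omega_Q:\delta_Q\le\epsilon\}=O\big(\log^{-A}(1/\epsilon)\big)\ \text{ as }\epsilon\downarrow0,\text{ for every }A>0. \tag{2.3}$$

The second is that, for some $\alpha>0$,

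$$E\big[k(X,y);\ |\rho(X,y)-z|\le\alpha\big]\le1-\alpha\quad\text{for all }y\in T\text{ and }z\le D+\alpha. \tag{2.4}$$

**Proposition 2.1.**

a. Let $S$ and $T$ be finite, with $E\min_y\rho(X,y)<D<\min_yE\rho(X,y)$. Then (2.1), (2.2) and (2.4) hold. If $Q^*$ is unique, so does (2.3).

b. Let $S=T=\mathbb R^d$, $\rho(x,y)=\|x-y\|^2$ and $0<D<E\|X-EX\|^2$. Suppose that $\|X\|^2$ has an exponential moment and that $P$ is at least a positive multiple of Lebesgue measure on some ball. Then (2.1)–(2.3) hold.

c. If $\rho$ is bounded and (2.1) holds, then (2.2) and (2.4) hold.

Now let $\Theta$ be countably infinite and let $F:\Theta\to[0,\infty)$ satisfy (1.1). A *family* assigns to each $\theta$ a probability measure $Q_\theta$ on $T^{\mathbb N}$, with $Q_{\theta^*}=Q^*$ for some $\theta^*$. Call $\theta$ *suboptimal* if

$$\liminf_{n\to\infty}-\tfrac1n\log Q_\theta(B_n)>R(D)\quad\text{a.s.}$$

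For memoryless $Q_\theta$ this is equivalent to $R(P,Q_\theta,D)>R(D)$, and also to $\delta_{Q_\theta}>0$ (Section A.1).

Minimizers of (1.2) exist because of (1.1). The estimator is *strongly consistent* if, almost surely, no minimizer is suboptimal for all large $n$. This is consistency in the discrete topology, as in Example 4.3.6 of [8]. It is *weakly consistent* if the probability that some minimizer is suboptimal tends to zero.

## 3 The lossy likelihood ratio

Let $\Delta_n(Q):=\log[Q(B_n)/Q^*(B_n)]$. For memoryless $Q$ we compare $\Delta_n(Q)$ with the random walk

$$\Xi_n(Q):=\sum_{i=1}^n\xi_Q(X_i),\qquad \xi_Q(x):=\log r_Q(x)-u_Qs(x)-\tfrac12\sigma^2u_Q^2.$$

Since $Er_Q\le1$, the first term of $\xi_Q$ behaves like an ordinary log-likelihood ratio. The other two come from the distortion constraint.

**Proposition 3.1.** Assume (2.3). There are constants $C_0,n_0$, events $G_n$ with $\mathrm{Prob}\{G_n\text{ eventually}\}=1$, and events $G_{n,Q}$ of probability at least $1-5e^{-\log^3n}$ with the following property. For every distribution $Q$ on $T$ and every $n\ge n_0$, on $G_n\cap G_{n,Q}$:

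a. If $\Delta_n(Q)\ge0$, then $n\delta_Q\le\log^{10}n$.

b. If $n\delta_Q\le\log^{10}n$ and $\max\{\Delta_n(Q),\Xi_n(Q)\}\ge0$, then $|\Delta_n(Q)-\Xi_n(Q)|\le C_0$.

The chance that a random walk reaches a high level is controlled by its Cramér exponent. Define

$$\phi_Q(\gamma):=Ee^{\gamma\xi_Q},\qquad\gamma_Q:=\sup\{\gamma\in[0,1]:\phi_Q(\gamma)\le1\},\qquad \kappa:=\lim_{\epsilon\downarrow0}\ \sup_{Q:\,\delta_Q\le\epsilon}\frac1{\gamma_Q}.$$

The inequality $\phi_Q(\gamma)\le1$ has the form of the central condition of learning theory [5]. To compute $\kappa$, let

$$g_Q:=r_Q-1,\qquad \bar u_Q:=\frac{E[r_Q(m_Q-m)]}{\sigma^2},\qquad K(Q):=\frac{E(g_Q-\bar u_Qs)^2}{Eg_Q^2+\sigma^2\bar u_Q^2}.$$

Both $g_Q$ and $\bar u_Q$ are linear in $Q-Q^*$, so $K$ is a ratio of quadratic forms. In the next statement $(X,Y)$ has the optimal joint distribution $k(x,y)P(dx)Q^*(dy)$.

**Proposition 3.2.**

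a. We have
$$1\le\kappa\le\bar\kappa:=1+\frac v{\sigma^2}=\frac{\operatorname{Var}\rho(X,Y)}{E\operatorname{Var}(\rho(X,Y)\mid X)}.$$

b. If $E[\rho(X,Y)\mid Y]=D$ a.s. and $s(X)=E[f(Y)\mid X]$ for some $f\in L^2(Q^*)$, then $\kappa=\bar\kappa$.

c. If $S$ and $T$ are finite and $Q^*$ is unique, then $\kappa=1\vee\sup\{K(Q):Q\ne Q^*,\ Er_Q=1\}$.

## 4 Consistency of penalized lossy MLEs

### 4.1 Memoryless families

**Theorem 4.1.** Assume (2.3).

a. If $\sum_\theta e^{-F(\theta)/c}<\infty$ for some $c>\kappa$, then the estimator is strongly consistent for every memoryless family.

b. If $\sum_\theta e^{-F(\theta)/\kappa}=\infty$, then there is a memoryless family for which, almost surely, every minimizer is suboptimal for infinitely many $n$.

c. Suppose that $S$ and $T$ are finite and $Q^*$ is unique, or that $\kappa=\bar\kappa>1$. Then the estimator is strongly consistent for every memoryless family if and only if (1.3) holds.

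Outside the cases in part c, we do not decide whether (1.3) itself is sufficient.

A penalty usually has to be chosen without knowledge of the source. The constant $\kappa$ is always finite, and Example 4.3.1 shows that it can be arbitrarily large. This gives the universal form of the criterion.

**Corollary 4.2.** A penalty $F$ gives strong consistency for every source and distortion satisfying (2.1)–(2.3), and every memoryless family, if and only if

$$\sum_{\theta\in\Theta}e^{-\epsilon F(\theta)}<\infty\quad\text{for every }\epsilon>0.$$

For example, on $\Theta=\{3,4,\ldots\}$ the penalty $\log\theta\,\log\log\theta$ has this property, and no constant multiple of $\log\theta$ does.

### 4.2 Families with memory

We now put no restriction on the measures $Q_\theta$ with $\theta\ne\theta^*$.

**Theorem 4.3.** Assume (2.4). Under (1.1), the estimator is weakly consistent for every family.

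**Theorem 4.4.** Replace $F(\theta)$ in (1.2) by $a_nF(\theta)$, where $a_n\ge1$ is nondecreasing and $a_n=o(n)$.

a. If $\liminf_na_n/\log n>0$, then the estimator is strongly consistent for every family.

b. Suppose $\liminf_na_n/\log n=0$. Let the source be a fair coin, with Hamming distortion and $0<D<1/2$. For every $F$ there is a family for which, almost surely, every minimizer is suboptimal for infinitely many $n$.

The competitors in part b are built from tree codes and consist of independent blocks. They are not stationary, and we leave open whether stationary ones exist.

### 4.3 Examples

#### 4.3.1 Example: Bernoulli sources, Hamming distortion

Let $P$ be Bernoulli($p$) with $0<D<p\le1/2$. The unique $Q^*$ is Bernoulli($q$), where $q=(p-D)/(1-2D)$. Under the optimal joint distribution the error $\rho(X,Y)$ is Bernoulli($D$) and independent of $Y$. The map $f\mapsto E[f(Y)\mid X]$ is invertible, so Proposition 3.2b applies. Bayes' rule gives $\sigma^2=D(1-D)q(1-q)/[p(1-p)]$, and so

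$$\kappa=\frac{p(1-p)}{q(1-q)}.$$

Thus Barron's theorem holds for memoryless families exactly when $p=1/2$. For $p<1/2$, the constant tends to the lossless value $1$ as $D\downarrow0$ and to infinity as $D\uparrow p$.

For $p=1/4$ and $D=1/5$ we get $\kappa=27/11$, so the penalty $F(j)=2\log j+2$ on $\{1,2,\ldots\}$ fails. This penalty also satisfies $\sum_j2^{-F(j)}\le1$, which is the form of Kraft's inequality written in [8].

The failure also occurs for a canonical family. Take $p<1/2$ and $D$ rational, let $\Theta$ index all rational Bernoulli distributions, and let $F$ be $c\ge1$ times prefix Kolmogorov complexity in nats. Then the estimator is strongly consistent if and only if $c\ge\kappa$. Necessity is checked at the end of Section A.4.

#### 4.3.2 Example: Gaussian sources, squared-error distortion

Let $P$ be Normal$(0,V)$ and $0<D<V$. Then $Q^*$ is Normal$(0,V-D)$, and $k(x,y)P(dx)$ is Normal$(y,D)$. This gives (2.4), and Proposition 2.1b gives the other assumptions. Here $s(x)=(D/V)^2(x^2-V)$, and Proposition 3.2b applies with a quadratic $f$. Since $v=2D^4/V^2$ and $v+\sigma^2=2D^2$, strong consistency holds for every memoryless family on $\mathbb R$ if and only if

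$$\sum_{\theta\in\Theta}\exp\big\{-(1-D^2/V^2)F(\theta)\big\}<\infty.$$

The competitors need not be Gaussian or have any moments.

#### 4.3.3 Example: logarithmic loss

Condition (2.3) cannot simply be dropped. Let $P$ be a fair coin, with $\rho(1,y)=-\log y$ and $\rho(0,y)=-\log(1-y)$ on $T=(0,1)$. Let $Q^*$ give mass $2/3$ to $1/3$ and mass $1/3$ to $5/6$. Put $D:=E_{Q^*}H(Y)$, where $H$ is binary entropy. Let $Q'$ be uniform on $\{y_0,1-y_0\}$, where $H(y_0)=D$.

Both distributions satisfy (2.1) and (2.2) with $\beta=1$ and $Z\equiv1/2$. We have $m_{Q'}\equiv D$, whereas $m(1)\approx0.590$ and $m(0)\approx0.560$. Applying (A.4) to both gives

$$\Delta_n(Q')=\frac{\big(\sum_{i\le n}s(X_i)\big)^2}{2n\sigma^2}+O(1),$$

which is a.s. unbounded by the law of the iterated logarithm.

Given any $F$, choose $N_j>j$ so that, with probability at least $1-2^{-j}$, we have $\Delta_n(Q')>F(j)+2$ for some $n\in[j,N_j]$. Let $Q_j$ mix $Q'$ with the point mass at $y_0$, giving the latter weight $1/N_j$. Then $Q_j$ is suboptimal, and $Q_j(B_n)\ge Q'(B_n)/4$ for $n\le N_j$. By the Borel–Cantelli Lemma, the family $\{Q^*,Q_1,Q_2,\ldots\}$ defeats $F$.

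## A Appendix

We first collect estimates for tilted distributions. We then prove the propositions of Section 3 and the theorems, and finish with Proposition 2.1. Constants $c,C>0$ may change from line to line. They and the terms $O(\cdot)$, $o(\cdot)$ are uniform in $Q$ unless $Q$ has been fixed. We write $L:=\log n$, take $n$ large, and drop the subscript $Q$ from $r,g,h,u,\bar u,\delta,\omega,\xi,\phi$.

### A.1 Tilted distributions

Let $\zeta:=1-Er$, which is nonnegative by (2.1). Then $2h=\zeta+E(\sqrt r-1)^2$. In particular, $P(r<1/2)\le24h$.

Let $\ell(x):=1-\log Z(x)\ge1$. By (2.2), $\ell(X)$ has an exponential moment. For $|t|\le\beta/2$ let $Q^{x,t}(dy)\propto e^{-(\beta-t)\rho(x,y)}Q(dy)$, and put

$$\psi(t,x):=\log E_Q\big[k(x,Y)e^{t(\rho(x,Y)-D)}\big].$$

Then $\psi(0,x)=\log r(x)$, and the first three $t$-derivatives of $\psi$ are the first three cumulants of $\rho(x,\cdot)-D$ under $Q^{x,t}$.

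Jensen's inequality gives $E_{Q^{x,t}}e^{(\beta-t)\rho}\le Z_Q(x)^{-3/2}$. With $a:=1-\log Z_Q(x)\ge1$, a second application gives $E_{Q^{x,t}}e^{\beta\rho/(2a)}\le e^{3/2}$. Hence

$$E_{Q^{x,t}}\rho(x,Y)^j\le C\big(\ell(x)-\log r(x)\big)^j,\qquad j=1,2,3. \tag{A.1}$$

In particular, $|s|\le C\ell$ and $w\le C\ell^2$.

Put $J_n:=e^{n\beta D}\prod_{i\le n}Z(X_i)$ and $W:=\sum_{i\le n}(\rho(X_i,Y_i)-D)$. A change of measure gives

$$Q(B_n)=J_n\,e^{\sum_i\psi(t,X_i)}\,\pi(t),\qquad\pi(t):=E\big[e^{(\beta-t)W};\,W\le0\big]\le1. \tag{A.2}$$

In $\pi(t)$ the data are fixed and the $Y_i\sim Q^{X_i,t}$ are independent.

For any measure $Q$ on $T^{\mathbb N}$, the inequality $1\{W\le0\}\le e^{-\beta W}$ gives

$$Q(B_n)\le J_nM_n(Q),\qquad M_n(Q):=E_Q\prod_{i\le n}k(X_i,Y_i). \tag{A.3}$$

By (2.1), $M_n(Q)$ is a nonnegative supermartingale starting at $1$. Ville's inequality says that such a process ever reaches $e^x$ with probability at most $e^{-x}$. This use of (2.1) follows the pointwise converses of Kontoyiannis (2000) [11].

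**Lemma A.1.** Let $W=W'+W''$, with $W'$ and $W''$ independent and $E|W''|\le\sqrt n$. Suppose $W'$ is a sum of independent variables whose third absolute central moments total $O(n)$. Suppose also that $|EW'|\le\sqrt n$ and $n\sigma^2/2\le\operatorname{Var}W'\le2n\sigma^2$. Then $c/\sqrt n\le\pi(t)\le C/\sqrt n$.

*Proof.* By the Berry–Esseen theorem, the probability that $W'$ lies in an interval is within $C/\sqrt n$ of the corresponding normal probability. So $W$ lies in any unit interval with probability at most $C/\sqrt n$. Summing a geometric series gives the upper bound.

For a sufficiently large constant $A$, the same approximation gives $\mathrm{Prob}\{-A<W'+z\le0\}\ge c/\sqrt n$ for all $|z|\le2\sqrt n$. Since $|W''|\le2\sqrt n$ with probability at least $1/2$, the lower bound follows. □

Let $U_n:=\sum_{i\le n}s(X_i)$, and let $G_n$ be the event that

$$\max_{i\le n}\ell(X_i)\le C_1L,\quad\sum_{i\le n}\ell(X_i)^3\le C_1n,\quad U_n^2\le C_1n\log L,\quad\Big|\sum_{i\le n}w(X_i)-n\sigma^2\Big|\le\sqrt n\,L.$$

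For large $C_1$, the event $G_n$ occurs eventually a.s., by the Borel–Cantelli Lemma, the strong law and the law of the iterated logarithm. We also take $C_1$ large enough that $nE[\ell;\ell>C_1L]$ is bounded.

Apply (A.2) to $Q^*$ with $t=-U_n/(n\sigma^2)$. On $G_n$, Taylor's theorem and (A.1) give

$$\sum_i\psi(t,X_i)=-\frac{U_n^2}{2n\sigma^2}+o(1),\qquad EW=o(\sqrt n),\qquad\operatorname{Var}W\sim n\sigma^2.$$

Lemma A.1 with $W''=0$ yields

$$\log Q^*(B_n)=\log J_n-\frac L2-\frac{U_n^2}{2n\sigma^2}+O(1)\ \ge\ \log J_n-L\quad\text{on }G_n. \tag{A.4}$$

Expansions of this kind for a single distribution are due to Yang and Zhang (1999) [18]; see also [4]. In particular, $-\frac1n\log Q^*(B_n)\to R(D)$ a.s.

If $\delta_Q=0$, then $Q$ itself satisfies (2.1) and (2.2), so it has the same limit and $R(P,Q,D)=R(D)$. If $h>0$, then $E\log r<0$, and the choice $\lambda=-\beta$ shows that $R(P,Q,D)>R(D)$. If $h=0$ and $u\ne0$, the function maximized in $R(P,Q,D)$ has value $R(D)$ and nonzero derivative at $-\beta$, with the same conclusion. In both cases Chernoff's bound and the strong law show that $Q$ is suboptimal.

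### A.2 Proof of Proposition 3.1

Call $x$ *good* if $r(x)\ge1/2$ and *bad* otherwise. On the good points with $\ell\le C_1L$, let $d_1:=m_Q-m$ and $d_2:=|w_Q-w|$. Let both functions vanish elsewhere. By (A.1),

$$|d_1|\le CL,\qquad d_2\le CL^2,\qquad Ed_1^2+Ed_2\le CL^2\omega,\qquad nEd_1=n\sigma^2u+O(1).$$

Sums below run over the sample $X_1,\ldots,X_n$. Let $G_{n,Q}$ be the event that

$$\sum\log r\le2L^3-2nh,\qquad\sum_{\rm good}\log r+\#\{\text{bad}\}\le L^3+66nh, \tag{A.5}$$

$$\Big|\sum d_1-n\sigma^2u\Big|\le C(L^3\sqrt{n\omega}+L^4),\qquad\sum d_2\le C(L^2n\omega+L^5). \tag{A.6}$$

Each inequality in (A.5) fails with probability at most $e^{-L^3}$, by Markov's inequality. For the first use $E\sqrt r=1-h$, and for the second use $E[r1_{\rm good}+e1_{\rm bad}]\le1+66h$. By Bernstein's inequality, (A.6) fails with probability at most $3e^{-L^3}$.

Work on $G_n\cap G_{n,Q}$ and put

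$$b:=\sum_{\rm bad}(1-\log r),\qquad e_1:=L^3\sqrt{n\omega}+L^4+Lb,\qquad e_2:=L^2n\omega+\sqrt n\,L+L^2b.$$

There are at most $b$ bad sample points, and (A.5) gives

$$b\le L^3+66nh-\sum\log r. \tag{A.7}$$

From (A.6) and the definition of $G_n$,

$$\sum_{\rm good}(m_Q-D)=U_n+n\sigma^2u+O(e_1),\qquad\sum_{\rm good}w_Q=n\sigma^2+O(e_2). \tag{A.8}$$

By (A.1), uniformly for $|t|\le\beta/2$,

$$\sum_{\rm good}E_{Q^{X_i,t}}\rho^3\le Cn,\qquad\sum_{\rm bad}E_{Q^{X_i,t}}|\rho-D|\le CLb. \tag{A.9}$$

Expand $\psi$ to second order at the good points, and use the mean value theorem at the bad points. This gives

$$\sum\psi(t,X_i)=\sum\log r+t(U_n+n\sigma^2u)+\tfrac12n\sigma^2t^2+O\big(|t|e_1+t^2e_2+n|t|^3\big). \tag{A.10}$$

*Part a.* If $\Delta_n\ge0$, then (A.2) and (A.4) give $\sum\psi(t,X_i)\ge-L$ for every $|t|\le\beta/2$. Taking $t=0$ and using (A.5) and (A.7), we get $nh\le2L^3$ and $b\le CL^3$. Since $\omega\le1$, it follows that $e_1\le CL^3\sqrt n$ and $e_2\le CL^2n$.

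Now take $t=-\operatorname{sgn}(u)L^2/\sqrt n$ in (A.10). The result is $\sigma^2L^2\sqrt n\,|u|\le CL^6$. Hence $n\delta\le CL^8\le L^{10}$.

*Part b.* Here $|u|\le L^5/\sqrt n$. If $\Delta_n\ge0$, then $\sum\log r\ge-L$. If $\Xi_n\ge0$, then $\sum\log r\ge uU_n\ge-L^6$. In either case (A.7) gives $b\le CL^{10}$. Condition (2.3) gives $\omega\le CL^{-20}$, so

$$e_1\le C\sqrt n\,L^{-7},\qquad e_2\le CnL^{-18}.$$

Take $t=-u-U_n/(n\sigma^2)$, so that $|t|\le2L^5/\sqrt n$. Then (A.10) becomes

$$\sum\psi(t,X_i)=\Xi_n-\frac{U_n^2}{2n\sigma^2}+o(1).$$

Let $W'$ and $W''$ be the contributions to $W$ from the good and bad points. By (A.8) and (A.9),

$$EW'=O(e_1+|t|e_2+nt^2)=o(\sqrt n),\qquad\operatorname{Var}W'=n\sigma^2+O(e_2+n|t|),\qquad E|W''|=o(\sqrt n).$$

Lemma A.1 gives $\log\pi(t)=-L/2+O(1)$. Substitute this in (A.2), take logarithms and subtract (A.4). □

### A.3 Proof of Proposition 3.2

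*Part a.* Clearly $\kappa\ge1$. Fix $\gamma\in(0,1)$, on which constants may now depend, and let $\delta$ be small. The function

$$\frac{2(1+\gamma g-r^\gamma)}{\gamma(1-\gamma)}$$

lies between positive multiples of $(\sqrt r-1)^2$ and equals $g^2(1+O(|g|))$ near $g=0$. Let $\chi^2$ be its expectation, with $\chi\ge0$. Then $\zeta+\chi^2$ lies between positive multiples of $h$, and

$$Er^\gamma=1-\gamma\zeta-\tfrac12\gamma(1-\gamma)\chi^2,\qquad Ee^{-\gamma us}=1+\tfrac12\gamma^2u^2v+O(|u|^3).$$

To estimate $\phi(\gamma)$ it remains to bound $E[(r^\gamma-1)(e^{-\gamma us}-1)]$. On $\{|g|\le\delta^{0.1}\}$, Cauchy–Schwarz gives the bound $\gamma^2\chi|u|\sqrt v+O(\delta^{1.1})$.

On the complement use Hölder's inequality with exponent $p=\min\{1/\gamma,3/2\}$. We have $|r^\gamma-1|^p\le|g|$, and $E[|g|;|g|>\delta^{0.1}]\le C\delta^{0.9}$ because $(\sqrt r-1)^2\ge c\min\{g^2,|g|\}$. The conjugate norm of $e^{-\gamma us}-1$ is $O(|u|)$. So this part is $O(\delta^{0.6}|u|)=O(\delta^{1.1})$.

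Collecting terms and applying Cauchy–Schwarz once more,

$$\begin{aligned}\phi(\gamma)&\le1-\gamma\zeta-\frac\gamma2\Big[\chi^2+\sigma^2u^2-\gamma(\chi+|u|\sqrt v)^2\Big]+C\delta^{1.1}\\&\le1-\gamma\zeta-\frac\gamma2(1-\gamma\bar\kappa)(\chi^2+\sigma^2u^2)+C\delta^{1.1}.\end{aligned} \tag{A.11}$$

For $\gamma<1/\bar\kappa$ and small $\delta$, this is at most $1-c\delta$. Hence $\kappa\le\bar\kappa$.

*A lower bound.* Fix $Q$ with $r$ bounded, $Er=1$ and $K(Q)$ defined. Put

$$q_\gamma(Q):=\gamma E(g-\bar us)^2-Eg^2-\sigma^2\bar u^2.$$

The mixture $Q_\epsilon:=Q^*+\epsilon(Q-Q^*)$ has

$$r_{Q_\epsilon}=1+\epsilon g,\qquad m_{Q_\epsilon}-m=\frac{\epsilon r(m_Q-m)}{1+\epsilon g}.$$

By (A.1), $r|m_Q-m|\le C\ell$. Therefore $u_{Q_\epsilon}=\epsilon\bar u+O(\epsilon^2)$ and $\delta_{Q_\epsilon}\to0$. Taylor's theorem gives, uniformly for $\gamma\in[0,1]$,

$$\phi_{Q_\epsilon}(\gamma)=1+\tfrac12\gamma\epsilon^2q_\gamma(Q)+O(\epsilon^3). \tag{A.12}$$

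If $\gamma>1/K(Q)$, this exceeds $1$ for small $\epsilon$. Since $\phi_{Q_\epsilon}$ is convex and equals $1$ at zero, we conclude that $\kappa\ge K(Q)$.

*Part b.* We may assume $v>0$. Take $dQ=(1+f_1)\,dQ^*$, where $f_1$ is centered and $|f_1|\le1$. Then

$$g=E[f_1(Y)\mid X],\qquad\sigma^2\bar u=E\big[f_1(Y)(\rho(X,Y)-m(X))\big].$$

These expressions are continuous in $f_1\in L^2(Q^*)$, and $K$ is unchanged when $f_1$ is rescaled. By approximation, the lower bound therefore holds with the centered function $f$ in place of $f_1$. The hypotheses then give $g=s$ and $\sigma^2\bar u=-v$, for which $K=1+v/\sigma^2$.

*Part c.* Let $\kappa_0$ be the claimed value. We have shown that $\kappa\ge\kappa_0$.

Write $\epsilon:=\|Q-Q^*\|$. The differences $Q-Q^*$ generate a closed polyhedral cone. By uniqueness, the linear map $Q-Q^*\mapsto(g,\bar u)$ vanishes on this cone only at zero. Also $Eg^2\le Ch$ and $|u-\bar u|\le C\sqrt h$, since all the functions involved are bounded. Thus

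$$\epsilon^2\le C(Eg^2+\sigma^2\bar u^2)\le C\delta. \tag{A.13}$$

For small $\epsilon$ we have $u=\bar u+O(\epsilon^2)$, and

$$\phi(\gamma)=1-\gamma\zeta+\tfrac12\gamma q_\gamma(Q)+O(\epsilon^3).$$

The set $T_0:=\{y:Ek(X,y)=1\}$ carries $Q^*$. Obtain $Q'$ from $Q$ by redistributing the mass outside $T_0$ according to $Q^*$. Then $Er_{Q'}=1$ and $\|Q-Q'\|\le C\zeta\le C\epsilon$. Since $q_{1/\kappa_0}(Q')\le0$, we get $q_{1/\kappa_0}(Q)\le C\zeta\epsilon$. For $\gamma\le1/\kappa_0$ and small $\delta$, it follows that

$$\phi(\gamma)\le1-\tfrac12\gamma(1-\gamma\kappa_0)(Eg^2+\sigma^2\bar u^2)+C\epsilon^3. \tag{A.14}$$

When $\gamma<1/\kappa_0$, (A.13) shows that this is at most $1$ for small $\delta$. So $\kappa\le\kappa_0$. □

### A.4 Proof of Theorem 4.1

Put $f_\theta:=F(\theta)-F(\theta^*)$. Say that $\theta$ *competes* at time $n$ if $\Delta_n(Q_\theta)\ge f_\theta$. Every minimizer competes, and a fixed suboptimal $\theta$ a.s. competes only finitely often. For strong consistency it is therefore enough to show that, a.s., all competitors at large times lie in one finite set.

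*Sufficiency.* Take $\gamma=1/c$ in part a and $\gamma=1/\kappa$ in part c. Then $\sum_\theta e^{-\gamma f_\theta}<\infty$, and

$$\phi_Q(\gamma)\le1+C\delta_Q^{1.1}\quad\text{whenever }\delta_Q\text{ is small.} \tag{A.15}$$

In part a this follows from the definition of $\kappa$. In part c it follows from (A.11), or from (A.13) and (A.14). We may ignore the finitely many $\theta$ with $f_\theta<0$.

Suppose that $\theta$ competes on $G_n$ and $f_\theta>L^2$. By (A.3) and (A.4),

$$\log M_n(Q_\theta)\ge f_\theta-L\ge f_\theta-\sqrt{f_\theta}.$$

If $\gamma<1$, Ville's inequality and the Borel–Cantelli Lemma show that only finitely many $\theta$ ever do this. If $\gamma=1$, the alphabets are finite. Since $rP$ has mass at most one, $\log M_n(Q)=\sum\log r$ is then at most $n$ times the relative entropy of the empirical distribution with respect to $P$. That quantity is $O(\log L)$ a.s., so no such $\theta$ exists for large $n$.

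There are at most $Ce^{L^2}$ indices with $0\le f_\theta\le L^2$. Since $\sum_ne^{L^2-L^3}<\infty$, a.s. the events $G_{n,Q_\theta}$ hold for all of them once $n$ is large. If one of them competes, Proposition 3.1 gives $n\delta\le L^{10}$ and $\Xi_n\ge f_\theta-C_0$. By (A.15), $\phi(\gamma)^n\le e$. So the martingale $e^{\gamma\Xi_n}/\phi(\gamma)^n$ reaches $e^{\gamma(f_\theta-C_0)-1}$. The probability that it ever does so is at most $Ce^{-\gamma f_\theta}$, which is summable. This proves sufficiency.

For necessity we need a matching lower bound. The hypothesis of part b and (1.1) force $\kappa>1$. Fix $\gamma_1\in(1/\kappa,1)$.

**Lemma A.2.** There are constants $c,C_2>0$ such that, if $\delta_Q$ is small enough and $\gamma_Q\le\gamma_1$, then for every $f\ge1$

$$\mathrm{Prob}\{\Xi_n(Q)>f\text{ for some }n\le C_2f/\delta_Q\}\ge ce^{-\gamma_Qf}.$$

*Proof.* We have $\delta>0$, since $\delta=0$ implies $\gamma_Q=1$. Let $\gamma_2:=(1+\gamma_1)/2$. By Hölder's inequality, $\phi$ is finite on $[0,\gamma_2]$. By (A.11), $\phi(1/(2\bar\kappa))\le1-c\delta$. Convexity now gives $\phi(\gamma_Q)=1$ and $\phi'(\gamma_Q)\ge c\delta$. So $\tilde P:=e^{\gamma_Q\xi}P$ is a probability measure with $\tilde E\xi\ge c\delta$.

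Put $y:=\log^+r$ and $z:=|us|$, so that $\xi^+\le y+z$. Splitting according to whether $z$ is below a small multiple of $y$, we find

$$(y+z)^2e^{\gamma_1(y+z)}\le Cy^2e^{\gamma_2y}+Cz^2e^{Cz}\le C(\sqrt r-1)^2+Cz^2e^{Cz}.$$

Hence $\tilde E(\xi^+)^2\le C\delta$.

Let $\tau$ be the first $n$ with $\Xi_n>f$. Lorden's inequality [14] for a random walk with positive drift states that $\tilde E(\Xi_\tau-f)\le\tilde E(\xi^+)^2/\tilde E\xi$. This is at most $C$, and Wald's identity gives $\tilde E\tau\le Cf/\delta$. For large $C_2$, the event

$$A:=\{\tau\le C_2f/\delta,\ \Xi_\tau\le f+C_2\}$$

therefore has tilted probability at least $1/2$. Its original probability is $\tilde E[e^{-\gamma_Q\Xi_\tau};A]\ge ce^{-\gamma_Qf}$. □

*Necessity.* Enumerate $\Theta\setminus\{\theta^*\}$ as $j=1,2,\ldots$, and now put $f_j:=F(j)+C_0+2$ and $N_0:=3$. By the definition of $\kappa$, there are distributions $Q_j$ with

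$$\gamma_{Q_j}\le\min\{\gamma_1,\ 1/\kappa+1/f_j\}$$

and with $\delta_j:=\delta_{Q_j}>0$ as small as we like. Each is suboptimal. Choose them successively so that Lemma A.2 applies and, with $N_j:=N_{j-1}+\lceil C_2f_j/\delta_j\rceil$,

$$N_j\delta_j\le\log N_j,\qquad\mathrm{Prob}\{\Xi_{N_{j-1}}(Q_j)<-1\}\le2^{-j}. \tag{A.16}$$

The first requirement can be met because $N_j\delta_j$ stays bounded as $\delta_j\to0$. The second can be met because $\xi_Q\to0$ in probability as $\delta_Q\to0$.

The events

$$A_j:=\{\Xi_n(Q_j)-\Xi_{N_{j-1}}(Q_j)>f_j\text{ for some }n\in(N_{j-1},N_j]\}$$

depend on disjoint blocks of data, so they are independent. Their probabilities are at least $ce^{-F(j)/\kappa}$. Thus infinitely many occur a.s.

For $n\in(N_{j-1},N_j]$ we have $n\delta_j\le\log n$, since $n/\log n$ is increasing. Each $n$ belongs to only one block, so a.s. $G_n\cap G_{n,Q_j}$ holds throughout block $j$ for all large $j$. Also $\Xi_{N_{j-1}}(Q_j)\ge-1$ for all large $j$. When $A_j$ occurs for such a $j$, Proposition 3.1b gives a time $n$ in the block with

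$$\Delta_n(Q_j)\ge f_j-1-C_0>F(j).$$

At that time $\theta^*$ is not a minimizer, and every other index is suboptimal. □

For the last claim of Example 4.3.1, take $Q_j$ to be Bernoulli($q+\epsilon_j$) with $\epsilon_j=2^{-3^j}$. Then $\delta_j$ is of order $\epsilon_j^2$ and $|\xi_{Q_j}|\le C\epsilon_j$, while (A.12) gives $\gamma_{Q_j}=1/\kappa+O(\epsilon_j)$. The complexity of $Q_j$ is at most $\log j+2\log\log j+O(1)$. So $f_j=O(\log j)$ and $N_{j-1}\epsilon_j\to0$, and all the requirements above hold for large $j$. Finally, $\sum_je^{-F(j)/\kappa}$ diverges when $c<\kappa$.

### A.5 Proof of Theorem 4.3

We first show that every measure $Q$ on $T^{\mathbb N}$ satisfies

$$E[Q(B_n)/J_n]\le C/\sqrt n. \tag{A.17}$$

Estimates of this type underlie the redundancy converses of Zhang, Yang and Wei (1997) [19] and Fan (2026) [6]. The latter also uses the concentration inequality below.

Let $\mu_y$ be the distribution of $\rho(X,y)-D$ under the subprobability measure $k(x,y)P(dx)$. By Fubini's theorem it suffices to bound, uniformly in $y_1^n$,

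$$I:=\int_{z\le0}e^{\beta z}\,(\mu_{y_1}*\cdots*\mu_{y_n})(dz).$$

Choose $\alpha'\in(0,\alpha)$ with $e^{-\alpha/2}+\alpha'e^D\le e^{-\alpha/4}$. Call $y$ *spread* if $\mu_y$ gives mass at most $1-\alpha'$ to every closed interval of length $\alpha'$.

If $y$ is not spread, (2.4) places an offending interval inside $[\alpha/2,\infty)$. Then $\int e^{-z}\mu_y(dz)\le e^{-\alpha/4}$. For every $y$ this integral is at most $e^D$. Since $I\le\prod_i\int e^{-z}\mu_{y_i}(dz)$, it is exponentially small unless at least $cn$ of the letters are spread.

In the remaining case, complete each $\mu_{y_i}$ to a probability measure by distributing its missing mass over a very long interval. This can only increase $I$. The Kolmogorov–Rogozin inequality [17] says that if $N$ independent variables each give mass at most $1-p$ to all intervals of a given length, then their sum gives mass at most $C/\sqrt{Np}$ to such intervals. Apply it to the spread letters with $p=\alpha'/2$ and sum a geometric series. This proves (A.17).

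Fix $\epsilon>0$. By (A.4) and $EU_n^2=nv$, there is $c_\epsilon>0$ such that, for large $n$,

$$\mathrm{Prob}\big\{e^{-F(\theta^*)}Q^*(B_n)\ge c_\epsilon J_n/\sqrt n\big\}\ge1-\epsilon.$$

By (A.17) and Markov's inequality, the probability that an index outside a finite set $\Theta_0$ competes is at most

$$\epsilon+\frac C{c_\epsilon}\sum_{\theta\notin\Theta_0}e^{-F(\theta)}.$$

This is below $2\epsilon$ for suitable $\Theta_0$. The probability that a suboptimal index in $\Theta_0$ competes tends to zero. □

### A.6 Proof of Theorem 4.4

*Part a.* Again let $f_\theta:=F(\theta)-F(\theta^*)$. For large $n$ and all $\theta$ outside a fixed finite set, $a_nf_\theta\ge f_\theta+L$. If such a $\theta$ is a minimizer on $G_n$, then (A.3) and (A.4) give $M_n(Q_\theta)\ge e^{f_\theta}$. By Ville's inequality and (1.1), a.s. only finitely many $\theta$ ever satisfy this. Since $a_n=o(n)$, each suboptimal index is a minimizer only finitely often.

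*Part b.* Here $Q^*$ is the fair coin, $R:=R(D)\in(0,\log2)$ and $k=e^{R-\beta(\rho-D)}$. The event $G_n$ is certain, and (A.4) gives $Q^*(B_n)\le Ce^{-nR}/\sqrt n$.

Let $\nu_n$ be the least power of two that is at least $e^{nR}$, so that $\nu_{n+1}/\nu_n\in\{1,2\}$. Given $N$, build a forest with levels $N,\ldots,2N$. It has $\nu_N$ roots, and each vertex of level $n<2N$ has $\nu_{n+1}/\nu_n$ children. Label each root with $N$ fair bits and every other vertex with one fair bit, all independently. A vertex of level $n$ then spells a word of length $n$.

The forest defines a measure $Q$. Choose a leaf uniformly, pad its word with zeros to length $\lceil8N/(1-2D)\rceil$, and repeat independently. The padding alone causes limiting distortion greater than $D$. So $Q(B_n)=0$ eventually a.s., and $Q$ is suboptimal. On the other hand, if a vertex of level $n$ spells a word in $B_n$, then $Q(B_n)\ge1/\nu_n$, and so

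$$\Delta_n(Q)\ge\tfrac12\log N-C. \tag{A.18}$$

We show that, for each fixed source sequence, this happens with probability bounded away from zero. We use the standard second moment method for branching random walks.

Along one branch let $W_n:=\sum_{i\le n}(\rho(x_i,Y_i)-D)$ and $\tau:=\inf\{n\ge N:W_n\le0\}$. Let $\tilde P$ make the errors independent Bernoulli($D$) variables. Its density on the first $n$ steps is $e^{nR-\beta W_n}$.

Let $\mathcal N$ count the nonroot vertices at which $W\le0$ and all of whose ancestors have $W>0$. Then

$$E\mathcal N=\sum_{n=N+1}^{2N}\nu_ne^{-nR}\,\tilde E[e^{\beta W_n};\tau=n].$$

Since $-D\le W_\tau\le0$ when $\tau>N$,

$$e^{-\beta D}\tilde P(W_N>0\ge W_{2N})\le E\mathcal N\le2.$$

The probability on the left tends to $1/8$ by the central limit theorem.

The same computation shows that a vertex with value $W>0$ has, conditionally, at most $2e^{-\beta W}$ counted descendants in expectation. Two distinct counted vertices lie either in different trees or in conditionally independent subtrees of their last common ancestor. With $z_n:=\tilde E[e^{-\beta W_n};\tau>n]$, this gives

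$$E\mathcal N^2\le E\mathcal N+(E\mathcal N)^2+4\sum_{n=N}^{2N-1}\nu_nE[e^{-2\beta W_n};\tau>n]\le6+8\sum_{n=N}^{2N-1}z_n.$$

Let $\mu:=\tilde Ee^{-\beta W_1}$, which exceeds $1$ by Jensen's inequality. We have $\mu z_n\le z_{n+1}+e^{\beta D}\tilde P(\tau=n+1)$. Summing gives $(\mu-1)\sum_{n=N}^{2N-1}z_n\le1+e^{\beta D}$. Thus $E\mathcal N^2\le C$, and

$$\mathrm{Prob}\{\mathcal N\ge1\}\ge(E\mathcal N)^2/E\mathcal N^2\ge c.$$

Enumerate $\Theta\setminus\{\theta^*\}$ as $j=1,2,\ldots$. The assumptions on $a_n$ let us choose $N_j\uparrow\infty$ with $a_{2N_j}F(j)\le\frac14\log N_j$. Define the $Q_j$ from independent forests with $N=N_j$. For each source sequence, almost every choice of forests gives (A.18), at some $n\in(N_j,2N_j]$, for infinitely many $j$. By Fubini's theorem, one fixed choice does so for almost every source sequence. At these times, for large $j$, the index $\theta^*$ is not a minimizer. □

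### A.7 Proof of Proposition 2.1

In parts a and b an optimal $Q^*$ exists by Corollary A.6 of [8]. It satisfies the necessary conditions (2.1) by Csiszár (1974) [3].

*Part c.* Both $Z$ and $k$ are bounded away from zero, so (2.2) holds. Jensen's inequality in (2.1) gives $E\rho(X,y)\ge D+R(D)/\beta$ for all $y$. If the inequality in (2.4) fails, then $P(|\rho(X,y)-z|>\alpha)\le C\alpha$, and so $E\rho(X,y)\le D+C\alpha$. This is impossible for small $\alpha$.

*Part a.* Only (2.3) remains. By (A.13), $\omega\le C\|Q-Q^*\|\le C\sqrt\delta$.

*Part b.* We have $Z(x)\ge ce^{-2\beta\|x\|^2}$, which gives (2.2). After a translation, $P$ is at least a positive multiple of Lebesgue measure on a cube $I$ centered at the origin.

The function $\Gamma:=Z_Q-Z$ is entire on $\mathbb C^d$, with $|\Gamma(z)|\le2e^{\beta\|z\|^2}$. If $\delta\le\epsilon$, then $\int_I|\Gamma|\le CE|r-1|\le C\sqrt\epsilon$. Let $N:=\lfloor\sqrt{\log(1/\epsilon)}\rfloor$, and let $p$ be the Taylor polynomial of $\Gamma$ of degree $N-1$. Cauchy's estimate on complex lines through the origin gives

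$$|\Gamma(z)-p(z)|\le4e^{\beta N}(\|z\|/\sqrt N)^N\qquad\text{for }\|z\|\le\sqrt N/2.$$

Hence $\int_I|p|\le(C/\sqrt N)^N$. Expanding $p$ in products of Legendre polynomials on $I$ gives $|p(z)|\le[C(1+\|z\|)]^N\int_I|p|$. So there is $c_1>0$ such that $|\Gamma(z)|\le e^{-N}$ for $\|z\|\le2c_1\sqrt N$ and large $N$. By Cauchy's estimate again, the derivatives of $\Gamma$ of order at most four are $O(e^{-N})$ on $\|x\|\le c_1\sqrt N$.

For $j=0,1,2$, the bounded function $E_Q[\rho(x,Y)^je^{-\beta\rho(x,Y)}]$ is a fixed linear combination of $Z_Q$ and its first two iterated Laplacians. Decrease $c_1$ so that $Z^{-3}\le Ce^{N/2}$ on $\|x\|\le c_1\sqrt N$. On this ball we then have

$$|m_Q-m|+|w_Q-w|\le CZ^{-3}e^{-N}\le Ce^{-N/2}.$$

The complement has probability at most $Ce^{-cN}$. Thus $\omega\le C\exp\{-c\sqrt{\log(1/\epsilon)}\}$, which implies (2.3). □
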